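# A short proof of the Li–Ng conditions for the strong CHIP of infinite systems of convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ng gave sufficient conditions for a system $\{C, C_i : i\in I\}$ of closed convex sets in a normed linear space to have the strong conical hull intersection property. In these conditions $I$ is a compact metric space, the sets depend lower semicontinuously on the index, an interior-point condition holds, and either $C$ is finite dimensional or only finitely many indices are active. Some versions also require a qualification for pairs or finite subsystems, or a finite codimension condition. We derive all four of their strong CHIP theorems, with no added hypothesis, from one elementary multiplier rule. The proofs use no Minkowski functionals, subdifferential formulas for suprema, or metric projections.

**Key words.** system of closed convex sets, strong conical hull intersection property, interior-point condition, support function, multiplier rule

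**AMS subject classifications.** Primary, 90C34, 90C25; Secondary, 52A05

## 1. Introduction

A family of convex sets has the strong CHIP (conical hull intersection property) at a common point if every normal to the intersection is a finite sum of normals to members of the family. The notion comes from the work of Deutsch, Li, and Ward [4, 5] on constrained best approximation, and was carried over to infinite families in [7]. For a finite family it follows from an interior-point condition. For an infinite family such a condition is not enough, and Li and Ng [9] showed what can be added. Their basic result is the following; the notation is explained in section 2.

**Theorem LN** ([9, Theorem 4.1]). *Let $C$ and $C_i$ $(i\in I)$ be closed convex subsets of a normed linear space with a common point $x_0$, where $I$ is a compact metric space. The system $\{C,C_i:i\in I\}$ has the strong CHIP at $x_0$ if*

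(a) *$C$ meets $\operatorname{rint}_C\bigcap_{i\in I}C_i$;*

(b) *$i\mapsto(\operatorname{aff}C)\cap C_i$ is lower semicontinuous;*

(c) *each pair $\{\operatorname{aff}C,C_i\}$ has the strong CHIP at $x_0$;*

(d) *$C$ is finite dimensional or $I_C^{\rm rb}(x_0)$ is finite.*

Theorems 4.2 and 4.3 of [9] allow finitely many exceptional sets, which are polyhedra or are subject to a relative interior condition and a dimension restriction. Theorem 5.1 of [9] takes $C$ finite dimensional and imposes the interior-point condition only on small subsystems. The purpose of this paper is to give one short proof of these four theorems.

The proof of Theorem LN in [9] represents the sets by extended Minkowski functionals and shows that these are upper semicontinuous in the index. It then applies a formula from [8] for the subdifferential of their supremum. The exceptional indices require auxiliary limit sets. Theorem 5.1 of [9] has a separate proof, using a renorming and metric projections onto an exhausting sequence of finite intersections.

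Li, Ng, and Pong [10] later developed a second approach, through a qualification on epigraphs of support functions (the SECQ) and its passage from finite subfamilies to the whole family. More general supremum formulas are also available; see [3], and [2, Corollary 7] for intersections with no interiority assumption. These involve closures or approximate normals, whereas the strong CHIP asks for finite sums of exact normals.

The present proof indexes the constraints by pairs $(i,u)$, where $u$ runs through a weak\* compact set $S$ of functionals, and uses the linear inequalities
$$u(x)\le\sigma(i,u):=\sup u\big((\operatorname{aff}C)\cap C_i\big).$$
Since $\sigma$ is lower semicontinuous on the compact space $I\times S$, one separation gives a multiplier rule (Lemma 3.1). Choosing for $S$ a slice of the dual ball gives Theorem LN. The same choice handles exceptional indices, after a lemma on finite systems. Choosing the dual sphere gives the theorem on subsystems.

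The ingredients have well-known sources. The pattern of Lemma 3.1 is that of John's rule for compactly indexed inequalities [6], and the semicontinuity of $\sigma$ is an instance of one half of Berge's maximum theorem [1]. Support functions are already the main tool of [10]. From [9] we take the restriction to $\operatorname{aff}C$, the enlargement used in Lemma 4.2, and the use of Carathéodory's theorem with an interior point in section 5. What is offered here is the shorter, common derivation. Some of our hypotheses are slightly weaker than those of [9], but we claim no priority for this. In particular, as we recall it, [10] already dispenses with upper semicontinuity when $C$ is finite dimensional.

## 2. Notation and preliminary facts

Let $X$ be a real normed linear space (for complex scalars, see Remark 5.1), and let $\mathbf B(x,r)$ denote a closed ball. The normal cone to a convex set $A$ at $x\in A$ is
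$$N_A(x)=\{x^*\in X^*: x^*(a-x)\le0\text{ for all }a\in A\}.$$
A sum of a family of cones consists of all finite sums of their elements. A polyhedron is an intersection of finitely many closed half-spaces.

Throughout, $I$ is a compact metric space, and a finite index set is given the discrete metric. A map $i\mapsto A_i$ is *lower semicontinuous* if, whenever $z\in A_i$ and $\varepsilon>0$, the set $A_j$ meets $\mathbf B(z,\varepsilon)$ for all $j$ near $i$.

Except in section 3, $C$ and $C_i$ $(i\in I)$ are closed convex subsets of $X$, and $x_0\in K:=C\cap\bigcap_{i\in I}C_i$. The system has the *strong CHIP at $x_0$* if
$$N_K(x_0)=N_C(x_0)+\sum_{i\in I}N_{C_i}(x_0).\tag{2.1}$$
The inclusion $\supseteq$ always holds. We write $\operatorname{rint}_C A$ for the interior of $A\cap\operatorname{aff}C$ in $\operatorname{aff}C$, and put
$$\operatorname{ri}A=\operatorname{rint}_AA,\qquad I_C^{\rm rb}(x_0)=\{i\in I:x_0\notin\operatorname{rint}_CC_i\}.$$

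Besides the Hahn–Banach extension theorem and the Banach–Alaoglu theorem, we use only the following textbook facts [11, 12].

- **Separation.** In a locally convex space, a compact convex set and a disjoint closed convex set can be strictly separated. If $D$ is a nonempty convex subset of a normed space $Z$, $x\notin D$, and either $\operatorname{int}D\ne\emptyset$ or $\dim Z<\infty$, then $\sup u(D)\le u(x)$ for some $u\in Z^*$ of norm one.
- **Carathéodory's theorem.** In finite dimensions, the convex hull of a compact set is compact. A nonzero nonnegative combination of vectors is a positive combination of linearly independent vectors among them.
- **Farkas's lemma.** If $p,h_1,\dots,h_n$ are linear functionals on a real vector space and $p(z)\le0$ whenever all $h_k(z)\le0$, then $p$ is a nonnegative combination of the $h_k$.

In proofs we translate so that $x_0=0$, write $N_A$ for $N_A(0)$, and set
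$$Z=\operatorname{aff}C,\qquad D_i=Z\cap C_i,\qquad R=\Big\{x^*|_Z:\ x^*\in N_C+\sum_{i\in I}N_{C_i}\Big\}.$$
Thus $Z$ is a normed space, $K=C\cap\bigcap_iD_i$, and $R$ is a convex cone in $Z^*$. For $A\subseteq Z$ let $A^\ominus=\{u\in Z^*:u\le0\text{ on }A\}$.

**Lemma 2.1.**

(i) *$C^\ominus\subseteq R$.*

(ii) *$D_i^\ominus\subseteq R$ if $\{Z,C_i\}$ or $\{C,C_i\}$ has the strong CHIP at $0$.*

(iii) *If $K^\ominus\subseteq R$, then (2.1) holds.*

*Proof.* A Hahn–Banach extension of an element of $C^\ominus$ lies in $N_C$, which gives (i). An extension of an element of $D_i^\ominus$ lies in $N_{Z\cap C_i}\subseteq N_{C\cap C_i}$. Since $N_Z\subseteq N_C$, either hypothesis of (ii) places it in $N_C+N_{C_i}$. For (iii), each $x^*\in N_K$ agrees on $Z$ with an element of the right side of (2.1). The difference vanishes on $Z$ and so belongs to $N_C$. □

## 3. Support functions and a multiplier rule

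In this section $Z$ is any real normed space, and $C$ and $D_i$ $(i\in I)$ are convex subsets of $Z$ containing $0$. They need not be closed. We assume that $i\mapsto D_i$ is lower semicontinuous and that
$$\dim Z<\infty,\quad\text{or}\quad 0\in\operatorname{int}D_i\ \text{ for all but finitely many }i.\tag{3.1}$$
Put $\sigma(i,u)=\sup u(D_i)\in[0,+\infty]$. Then $\sigma(i,u)=0$ exactly when $u\in D_i^\ominus$. The dual $Z^*$ carries the weak\* topology.

**Lemma 3.1.** *Let $S$ be a weak\* closed subset of the unit ball of $Z^*$, convex if $\dim Z=\infty$, and let $f\in Z^*$. Suppose that, for every $x\in C$ sufficiently near $0$ with $f(x)>0$, there is $(i,u)\in I\times S$ with $\sigma(i,u)\le u(x)$. Then*
$$\lambda f=v+\sum_{k=1}^n\lambda_ku_k\tag{3.2}$$
*for some $n\ge0$, $v\in C^\ominus$, $u_k\in S\cap D_{i_k}^\ominus$, $\lambda\ge0$, and $\lambda_k>0$ with $\lambda+\sum_k\lambda_k=1$.*

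*Proof.* The function $\sigma$ is lower semicontinuous on the compact space $I\times S$. Indeed, if $\sigma(i,u)>a$, choose $z\in D_i$ and $\varepsilon>0$ with $u(z)>a+2\varepsilon$. For $(j,w)$ near $(i,u)$, the set $D_j$ meets $\mathbf B(z,\varepsilon)$ and $w(z)>a+\varepsilon$. Hence $\sigma(j,w)>a$.

It follows that $U=S\cap\bigcup_iD_i^\ominus$, the projection of the closed set $\{\sigma\le0\}$, is compact. The set
$$W=\operatorname{conv}(U\cup\{-f\})$$
is compact as well. If $\dim Z<\infty$, this is Carathéodory's theorem. Otherwise, by (3.1), all but finitely many $D_i^\ominus$ equal $\{0\}$. Then $W$ is the convex hull of finitely many compact convex sets, hence a continuous image of their product with a simplex.

The assertion is that $W$ meets $-C^\ominus$. Suppose that it does not. Strict separation of $W$ from this closed cone gives $d\in Z$ with
$$\max_{w\in W}w(d)<0\tag{3.3}$$
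and $v(d)\le0$ for all $v\in C^\ominus$. By separation in $Z$, the latter property puts $d$ in the norm closure of $\bigcup_{t>0}tC$. Since $W$ is norm bounded, we may perturb and rescale $d$ so that $d\in C$ and (3.3) still holds. In particular, $f(d)>0$.

Apply the hypothesis to $x=td$. The compact sets
$$F_t=\{(i,u)\in I\times S:\sigma(i,u)\le t\,u(d)\}$$
are then nonempty for small $t>0$. On each of them $u(d)\ge0$, so they decrease as $t\downarrow0$ and have a common point $(i,u)$. At that point $\sigma(i,u)=0$ and $u(d)\ge0$. Thus $u\in U\subseteq W$, contradicting (3.3). □

**Proposition 3.1.** *Let $I_0\subseteq I$, $\bar x\in C$, and $r>0$, and suppose that $\mathbf B(\bar x,2r)\subseteq D_i$ for all $i\in I_0$. Then*
$$\Big(C\cap\bigcap_{i\in I_0}D_i\Big)^\ominus\subseteq C^\ominus+\sum_{i\in I}D_i^\ominus.$$

*Proof.* Let $f$ belong to the left side, and take
$$S=\{u\in Z^*:\|u\|\le1,\ u(\bar x)\le-r\}.$$
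If $x\in C$, $\|x\|\le r$, and $f(x)>0$, then $x\notin D_i$ for some $i\in I_0$. Separation gives $u$ of norm one with
$$u(\bar x)+2r\le\sigma(i,u)\le u(x)\le r.$$
Hence $u\in S$, and Lemma 3.1 yields (3.2). If $\lambda=0$, evaluation at $\bar x$ gives $0\le-r$. So $\lambda>0$, and we divide by it. □

The subset $I_0$ need not be closed, which is why no limit sets will be needed. Taking $I=I_0$ finite recovers the classical intersection rule.

**Corollary 3.1.** *Let $A,B_1,\dots,B_n$ be convex subsets of a normed space, all containing $0$. If $A$ meets $\bigcap_k\operatorname{int}B_k$, then $(A\cap\bigcap_kB_k)^\ominus=A^\ominus+\sum_kB_k^\ominus$.*

## 4. The strong CHIP under interior-point conditions

We return to the notation of section 2. Each theorem in section 4 of [9] has a second version, in which interiors and semicontinuity refer to $X$ rather than to $\operatorname{aff}C$. The next lemma reduces these versions to the first.

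**Lemma 4.1.** *Let $I_0\subseteq I$ have finite complement. Suppose that $\bar x\in C\cap\operatorname{int}\bigcap_{i\in I_0}C_i$ and that $i\mapsto C_i$ is lower semicontinuous on $I$. Then $i\mapsto D_i$ is lower semicontinuous on $I$, and $\{Z,C_i\}$ has the strong CHIP at $0$ for every $i\in I_0$.*

*Proof.* The second assertion is Corollary 3.1, applied in $X$. For the first, choose $r>0$ with $\mathbf B(\bar x,r)\subseteq C_j$ for all $j\in I_0$. Fix $i\in I$, $z\in D_i$, and $t\in(0,1)$. Every $j\ne i$ near $i$ lies in $I_0$ and admits $z_j\in C_j$ with $\|z-z_j\|\le tr$. Therefore
$$(1-t)z+t\bar x=(1-t)z_j+t\Big(\bar x+\frac{1-t}{t}(z-z_j)\Big)\in C_j.$$
The left side lies in $Z$ and tends to $z$ as $t\downarrow0$. □

**Theorem 4.1** ([9, Theorem 4.1]). *The system has the strong CHIP at $x_0$ under conditions* (a)–(d) *of Theorem LN. The same is true under* (d) *together with*

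(a\*) *$C$ meets $\operatorname{int}\bigcap_{i\in I}C_i$;*

(b\*) *$i\mapsto C_i$ is lower semicontinuous.*

*Proof.* By Lemma 4.1, (a\*) and (b\*) imply (a)–(c). Conditions (b) and (d) are the standing assumptions of section 3. By (a), Proposition 3.1 applies with $I_0=I$. By (c) and Lemma 2.1(i), (ii), we obtain
$$K^\ominus\subseteq C^\ominus+\sum_{i\in I}D_i^\ominus\subseteq R.$$
Now apply Lemma 2.1(iii). □

To admit exceptional sets we need one fact about finite systems.

**Lemma 4.2.** *Let $F\subseteq I$ be finite, let $A=Z\cap\bigcap_{i\in F}C_i$, and let $\bar x\in A$. Suppose that, for each $i\in F$, either $C_i$ is a polyhedron, or $\bar x\in\operatorname{ri}C_i$ and $Z\cap\operatorname{aff}C_i$ has finite codimension in $Z$. Then $A^\ominus\subseteq R$.*

*Proof.* For each $i\in F$ we find a polyhedron $H_i$ and a convex set $E_i$ in $X$ such that
$$C_i\subseteq H_i\cap E_i,\qquad \bar x\in\operatorname{int}E_i,\qquad Z\cap H_i\cap E_i=D_i.\tag{4.1}$$
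If $C_i$ is a polyhedron, take $H_i=C_i$ and $E_i=X$.

Otherwise let $Y=\operatorname{aff}C_i$, and choose $r>0$ with $Y\cap\mathbf B(\bar x,r)\subseteq C_i$. Being closed, $C_i$ contains a neighborhood of $\bar x$ in $\overline Y$, so the subspace $Y$ is closed. The image of $Z$ in the normed space $X/Y$ is finite dimensional. By the Hahn–Banach theorem, there are thus finitely many elements of $X^*$ vanishing on $Y$ whose common kernel $H_i$ satisfies $Z\cap H_i=Z\cap Y$. Let
$$E_i=\operatorname{conv}\big(C_i\cup\mathbf B(\bar x,r)\big).$$
If $(1-t)c+tb\in Y$ with $c\in C_i$, $b\in\mathbf B(\bar x,r)$, and $0<t\le1$, then $b\in Y$ and hence $b\in C_i$. So $Y\cap E_i=C_i$, and (4.1) follows.

Put $P=Z\cap\bigcap_{i\in F}H_i$. Corollary 3.1, applied in $X$, and (4.1) give
$$N_A=N_P+\sum_{i\in F}N_{E_i}\subseteq N_P+\sum_{i\in F}N_{C_i}.$$
Every element of $A^\ominus$ extends to an element of $N_A$, so it remains to show that $p|_Z\in R$ for $p\in N_P$.

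Describe the $H_i$ by finitely many inequalities $h\le\beta$. Here $\beta\ge0$, and we call $h$ active if $\beta=0$. If $z\in Z$ and $h(z)\le0$ for all active $h$, then $tz\in P$ for small $t>0$, so $p(z)\le0$. By Farkas's lemma, $p$ agrees on $Z$ with a nonnegative combination of the active $h$. Each of these belongs to some $N_{H_i}\subseteq N_{C_i}$. □

**Theorem 4.2** (cf. [9, Theorems 4.2 and 4.3]). *Let $I_1,I_2$ be disjoint finite subsets of $I$, with $C_i$ a polyhedron for $i\in I_2$, and let $I_0=I\setminus(I_1\cup I_2)$. The system has the strong CHIP at $x_0$ if*

(a) *there is a point*
$$\bar x\in\operatorname{ri}C\cap\Big(\operatorname{rint}_C\bigcap_{i\in I_0}C_i\Big)\cap\bigcap_{i\in I_1}\operatorname{ri}C_i\cap\bigcap_{i\in I_2}C_i;$$

(b) *$i\mapsto(\operatorname{aff}C)\cap C_i$ is lower semicontinuous on $I$;*

(c) *$\{\operatorname{aff}C,C_i\}$ has the strong CHIP at $x_0$ for each $i\in I_0$;*

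(d) *$C$ is finite dimensional or $I_C^{\rm rb}(x_0)$ is finite;*

(e) *$\operatorname{aff}C\cap\operatorname{aff}C_i$ has finite codimension in $\operatorname{aff}C$ for each $i\in I_1$.*

*Conditions* (a)–(c) *may be replaced by the following two:* (a) *holds with* $\operatorname{int}$ *in place of* $\operatorname{rint}_C$, *and $i\mapsto C_i$ is lower semicontinuous on $I$.*

*Proof.* The last assertion follows from the first by Lemma 4.1. Let $A=Z\cap\bigcap_{i\in I_1\cup I_2}C_i$. Apply Proposition 3.1 with $C\cap A$ in place of $C$. Then apply Corollary 3.1 in $Z$, where $\bar x\in A$ is an interior point of $C$. This gives
$$K^\ominus\subseteq(C\cap A)^\ominus+\sum_{i\in I}D_i^\ominus=C^\ominus+A^\ominus+\sum_{i\in I}D_i^\ominus.$$
By Lemma 4.2, $A^\ominus\subseteq R$. For $i\in I_1\cup I_2$ we have $D_i^\ominus\subseteq A^\ominus$. The remaining cones lie in $R$ by Lemma 2.1(i), (ii), and Lemma 2.1(iii) completes the proof. □

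*Remark* 4.1. Condition (e) is automatic when $C$ is finite dimensional, which gives [9, Theorem 4.3]. In [9, Theorem 4.2] it is assumed instead that $\overline{\operatorname{span}}\,C_i$ has finite codimension in $X$ for $i\in I_1$. This also implies (e). Indeed, $Y=\operatorname{aff}C_i-x_0$ is closed, as in the proof of Lemma 4.2. Hence $\operatorname{span}C_i=Y+\mathbb Rx_0$ is closed and contains $Y$ with codimension at most one, so $Y$ has finite codimension in $X$.

The extension of Rockafellar's rule [11, Corollary 23.8.1] announced in the introduction of [9] is now immediate.

**Corollary 4.1.** *Let $I=I_1\cup I_2$ be a finite disjoint union, with $C_i$ a polyhedron for $i\in I_2$, and suppose that*
$$\operatorname{ri}C\cap\bigcap_{i\in I_1}\operatorname{ri}C_i\cap\bigcap_{i\in I_2}C_i\ne\emptyset.$$
*The system has the strong CHIP at every point of $K$ if one of the sets $C$, $C_i$ $(i\in I_1)$ is finite dimensional, or if $\overline{\operatorname{span}}\,C_i$ has finite codimension in $X$ for every $i\in I_1$.*

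*Proof.* In the first case, relabel the sets so that $C$ is finite dimensional. In both cases Theorem 4.2 applies with $I_0=\emptyset$, by Remark 4.1. □

## 5. The strong CHIP from conditions on subsystems

In the next theorem the whole system need not have a common interior point. The multiplier $\lambda$ in (3.2) may then vanish, but in that case the normals generate all of $Z^*$.

**Theorem 5.1** (cf. [9, Theorem 5.1]). *The system has the strong CHIP at $x_0$ if*

(a) *$m:=\dim\operatorname{aff}C<\infty$;*

(b) *$i\mapsto(\operatorname{aff}C)\cap C_i$ is lower semicontinuous;*

(c) *$C$ meets $\bigcap_{i\in J}\operatorname{rint}_CC_i$ whenever $J\subseteq I$ and $|J|\le m$;*

(d) *each pair $\{C,C_i\}$ has the strong CHIP at $x_0$.*

*Proof.* By Lemma 2.1, it suffices to show that each $f\in K^\ominus$ lies in $C^\ominus+\sum_iD_i^\ominus$. Let $S$ be the unit sphere of $Z^*$. A point $x\in C$ with $f(x)>0$ lies outside some $D_i$, so separation in finite dimensions verifies the hypothesis of Lemma 3.1. Thus (3.2) holds, and we are done if $\lambda>0$. Otherwise we have a relation
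$$v+\sum_{k=1}^n\lambda_ku_k=0,\qquad n\ge1,\quad v\in C^\ominus,\quad\lambda_k>0,\quad u_k\in S\cap D_{i_k}^\ominus.\tag{5.1}$$

Every relation of this form has $n>m$. For if $n\le m$, condition (c) gives $\bar x\in C$ interior in $Z$ to all the $D_{i_k}$. Then $v(\bar x)\le0$ and $u_k(\bar x)<0$ for each $k$, contradicting (5.1).

If $v\ne0$, Carathéodory's theorem writes $-v$ as a positive combination of at most $m$ of the $u_k$, which has just been excluded. So $v=0$. The same theorem now writes $-u_1$ as a positive combination of, say, $p$ linearly independent vectors among $u_2,\dots,u_n$. This is a relation of the form (5.1) with $p+1$ terms, so $p\ge m$.

Consequently the $u_k$ span $Z^*$. Write $f=\sum_k\mu_ku_k$. Since $\sum_k\lambda_ku_k=0$, for large $t$ we have
$$f=\sum_{k=1}^n(\mu_k+t\lambda_k)u_k\in\sum_{i\in I}D_i^\ominus.\qquad\square$$

*Remark* 5.1. Theorem 5.1 of [9] assumes Kuratowski continuity, whose lower half is (b). It also assumes the strong CHIP for all finite subsystems containing $C$, which includes (d). It is therefore contained in the theorem above.

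That theorem also allows complex scalars, with $|J|\le2l$ in (c) when $\dim C=l$. To cover this case, pass to the underlying real space through $x^*\mapsto\operatorname{Re}x^*$. Lemma 2.1 and the proof above use only that $Z$ is a real $m$-dimensional subspace containing $C$. They therefore apply to the complex affine hull with $m=2l$.
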